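# NEAR MINIMAXITY OF THE SAMPLE OPTIMAL VALUE IN ZERO–ONE STOCHASTIC PROGRAMS WITH UNCORRELATED LINEAR COSTS

Claude

*Autonomous unpublished manuscript*

When a stochastic program has many optimal or nearly optimal solutions, the optimal value of its sample approximation can be heavily biased. We ask how much better any other estimator can do. For linear costs with independent normal coefficients and an arbitrary feasible set in $\{0,1\}^k$, we prove that no estimator reduces the worst case mean absolute error by more than a factor $k^{o(1)}$, at any sample size. A local asymptotic version holds for arbitrary uncorrelated coefficients with finite variances. For general Lipschitz integrands with second moments and $N\geqslant2$ optimal solutions, the local asymptotic gain is at most of order $(\log N)^{1/4}$, and the exponent $1/4$ cannot be lowered. The proofs rest on a form of moment matching that needs no product structure.

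Keywords: Stochastic programming, optimal value, sample average approximation, bias, minimax risk, zero–one programming, metric entropy, moment matching.

## 1. Introduction

Let $S\subset\mathbb R^k$ be nonempty and compact, and let $\omega_1,\dots,\omega_n$ be independent observations from a distribution $P$. We consider the program

$$(\mathbf P_0)\qquad \text{minimize}\quad f(x)=E_P\{g(x,\omega)\},\quad x\in S,$$

and its sample approximation

$$(\hat{\mathbf P}_n)\qquad \text{minimize}\quad \psi_n(x)=n^{-1}\sum_{j=1}^n g(x,\omega_j),\quad x\in S.$$

Their optimal values are $\varphi_0$ and $\hat\varphi_n$, and $S^*$ is the set of optimal solutions of $(\mathbf P_0)$. Suppose that $g(x,\cdot)$ is square integrable and that $g(\cdot,\omega)$ has a square integrable Lipschitz constant. Shapiro [14, section 3] proved that then

$$n^{1/2}(\hat\varphi_n-\varphi_0)\xrightarrow{D}\min_{x\in S^*}Z(x),\tag{1.1}$$

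where $Z$ is the centered Gaussian process with the covariances of $g(x,\omega)$.

If $S^*$ is large, the limit in (1.1) can have a negative mean that far exceeds its standard deviation. This bias weakens the usual statistical certificates of optimality [12], notably in discrete problems [8], and corrections have been proposed [13]. Formula (1.1) does not tell whether the error belongs to the estimator $\hat\varphi_n$ or to the problem itself. That is the question studied here.

A basic example is

$$g(x,\omega)=x\cdot\omega,\qquad \omega\sim N(c,\Sigma),\tag{1.2}$$

where $\Sigma$ is known and positive definite, and $c\in\mathbb R^k$ is unknown. Let $\gamma$ be a standard normal vector and put $w=E\max_{x\in S}|x\cdot\Sigma^{1/2}\gamma|$. Then

$$w/2\leqslant\sup_c\, n^{1/2}E|\hat\varphi_n-\varphi_0|\leqslant w.\tag{1.3}$$

The upper bound holds because $n^{-1/2}w=E\max_S|\psi_n-f|$. The lower bound follows from the symmetry of $\gamma$ on taking $c=0$.

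Two cases with $\Sigma=I$ are well understood. For the Euclidean ball, $w$ is of order $k^{1/2}$, while a corrected estimator attains the order $k^{1/4}$. Almost all of the error is removable. A similar effect allows the best attainable prediction error in linear models to be estimated from too few data to fit them [9]. For the cube, $w$ is of order $k$, and the smallest root mean square error is of order $k/(\log k)^{1/2}$. This result of Cai and Low [3] uses the moment matching method of Lepski, Nemirovski and Spokoiny [11].

The argument for the cube treats the coordinates separately. It gives a bound for any feasible set that projects onto a large cube, but that bound can miss $w$ by a power of $k$. For example, the cuts of a complete graph on $\ell$ vertices project onto no cube of dimension above $\ell-1$, whereas $w$ is of order $\ell^{3/2}$.

We show that, up to a subpolynomial factor, *every* zero–one feasible set behaves like the cube. If $S\subset\{0,1\}^k$, $k\geqslant3$, and $\Sigma$ is diagonal, then every estimator $\tilde\varphi_n$ in model (1.2) satisfies

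$$\sup_c\,n^{1/2}E|\tilde\varphi_n-\varphi_0|\geqslant w\exp\{-C(\log k\,\log\log k)^{1/2}\}.\tag{1.4}$$

The constant $C$ is absolute. Thus one theorem covers paths, matchings, tours, cuts and knapsacks, on every graph and with all variances. We also obtain local asymptotic bounds for nonnormal data, and a weaker bound, with a sharp exponent, for general integrands.

Several other lines of work are related. Hirano and Porter [7] rule out regular and locally unbiased estimators of nondifferentiable functionals. Guigues, Juditsky and Nemirovski [6] construct finite sample confidence bounds for convex programs and give a lower bound on their width for a particular family. Yang and Yuan [16] study the role of geometry in the local minimax risk of linear problems. Abdalla, Paouris and Vershynin [1] relate the detection of a Gaussian mean shift to the geometry of the alternative. We know of no earlier bound for the optimal value that comes within a subpolynomial factor of (1.3) for all zero–one sets.

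Section 2 presents the method, and section 3 applies it to the optimal value. Section 4 compares estimation of the value with estimation of a solution. The longer proofs are in the appendix.

Scalar products are written $x\cdot y$ and Hilbert norms $\|x\|$. The $L^1$ distance between the densities of two distributions is $\|Q-Q'\|_1$. The letter $C$ denotes absolute constants, which may differ between formulas.

## 2. General framework

Let $T$ be a nonempty compact subset of a real Hilbert space, and put

$$h(\theta)=\max_{t\in T}t\cdot\theta,\qquad \sigma(T)=\max_{t\in T}\|t\|.$$

Both the finite sample and the asymptotic problems reduce to estimating $h(\theta)$ from $Y=\theta+\gamma$.

Let $\theta$ have a prior distribution $\pi$ with finitely many atoms $\theta_i$, of masses $\pi_i$. Let $\gamma$ be independent of $\theta$ and standard normal in a finite dimensional subspace containing these atoms. The Bayes risk is

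$$b(\pi)=\inf_F E|F(Y)-h(\theta)|
=E\min_{v\in\mathbb R}\sum_i\pi_i\,e^{\theta_i\cdot\gamma-\|\theta_i\|^2/2}\,|v-h(\theta_i)|.\tag{2.1}$$

It does not depend on the choice of subspace. Define $\rho(T)=\sup_\pi b(\pi)$. Every estimator has worst case mean absolute error at least $\rho(T)$.

We have $\rho(\delta T)=\delta\rho(T)$ for $\delta>0$, and

$$\sigma(T)\leqslant4\rho(T),\qquad \rho(T-z)\leqslant5\rho(T)\quad\text{for }z\in\operatorname{conv}T.\tag{2.2}$$

For the first inequality, take $t\in T$ with $\|t\|=\sigma(T)>0$ and put equal masses at $0$ and $t/\|t\|$. The Bayes risk is $\sigma(T)\operatorname{Prob}\{N(0,1)>1/2\}\geqslant\sigma(T)/4$. For the second, replace an estimator $F(Y)$ by $F(Y)-z\cdot Y$, which adds at most $\|z\|\leqslant\sigma(T)$ to the error.

To do better we need two priors that give different mean values to $h(\theta)$ but almost the same distribution to $Y$. We shall use weighted sums $\sum_j a_jX_j$ of independent copies of one random point of $T$. The cumulant tensor of order $q$ of such a sum is that of $X_0$ multiplied by $\sum_j a_j^q$. Hence weights with equal power sums give equal cumulants, whatever the dependence among the coordinates of $X_0$.

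In high dimension, equality of a few cumulants does not in general make two distributions close. The next theorem shows that every finite set carries a distribution of large entropy for which it does.

**THEOREM 2.1**

*Let $A\subset\mathbb R^d$ be a finite set with at least two points, contained in a ball of radius $r$. Put $L=\log|A|$ and $\lambda=(L/2)^{1/2}/r$. There is a distribution $\mu$ on $A$, with Shannon entropy at least $L/2$, that has the following property.*

*Let $X_0,\dots,X_J$ be independent with distribution $\mu$ and mean $\bar x$. For $a\in\mathbb R^{J+1}$ put*

$$\theta_a=\lambda\sum_{j=0}^J a_j(X_j-\bar x),$$

*and let $Q_a$ be the distribution of $\theta_a+\gamma$. Let $m\geqslant1$ be an integer. Let $a(u)$, $0\leqslant u\leqslant1$, be a continuously differentiable curve with $\|a(u)\|^2\leqslant1/2$, along which $\sum_j a_j^q$ is constant for $q=2,\dots,m$. Then*

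$$\|Q_{a(1)}-Q_{a(0)}\|_1\leqslant 2^m\,[(m+1)!\,L]^{1/2}\int_0^1\sum_j|a_j'(u)|\,|a_j(u)|^m\,du.\tag{2.3}$$

For $m=1$ there is no condition on the power sums. The dimension $d$ does not enter (2.3).

The distribution $\mu$ maximizes the entropy of $X$ minus twice the mutual information between $X$ and $\lambda X+\gamma$. The second order optimality condition forces $\lambda X+\gamma$ to satisfy a Poincaré inequality with constant 2, and this inequality controls the remainder in a cumulant expansion.

Two ingredients come from earlier work. The description of maximal correlation by the Hessian of a difference of entropies is in Anantharam, Gohari, Kamath and Nair [2]. The construction of integration by parts kernels from a Poincaré inequality is due to Courtade, Fathi and Pananjady [4], and to Fathi [5] for higher orders.

## 3. Lower bounds for the optimal value

Call $T$ *nonobtuse* if

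$$(t-s)\cdot(t'-s)\geqslant0\quad\text{for all }s,t,t'\in T.\tag{3.1}$$

Equivalently, the squared distance satisfies the triangle inequality on $T$. Every set of vertices of a rectangular box is nonobtuse, since each coordinate contributes a nonnegative term to (3.1).

Let $M(\epsilon)$ be the largest number of points of $T$ with mutual distances at least $\epsilon$.

**THEOREM 3.1**

*Let $T$ be compact and let $m\geqslant1$ be an integer. If $m\geqslant2$, suppose that $T$ is nonobtuse. Then for every $\epsilon>0$,*

$$\epsilon\,[\log M(\epsilon)]^{m/(2m+2)}\leqslant C\,m^{6m}\rho(T).\tag{3.2}$$

Sudakov's inequality [10, chapter 3] bounds the expected maximum of a Gaussian process, and so the bias in (1.1), from below by a multiple of $\epsilon[\log M(\epsilon)]^{1/2}$. Theorem 3.1 is a counterpart for the error of all estimators. The exponent is $1/4$ for arbitrary sets, and it approaches Sudakov's exponent $1/2$ for nonobtuse sets.

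For finite $T$ put $w(T)=E\max_{t\in T}|t\cdot\gamma|$.

**THEOREM 3.2**

*Let $T$ have at most $N$ points, $N\geqslant2$, and let $m\geqslant1$ be an integer. If $m\geqslant2$, suppose that $T$ is nonobtuse. Then*

$$w(T)\leqslant C\,m^{7m}(\log N)^{1/(2m+2)}\rho(T).\tag{3.3}$$

*Proof*

Dudley's inequality [10, chapter 11] gives

$$w(T)\leqslant\sigma(T)+C\int_0^\infty[\log M(\epsilon)]^{1/2}d\epsilon.$$

Let $B$ be the right hand side of (3.2). The integrand is at most

$$\min\{(\log N)^{1/2},\ (B/\epsilon)^{1+1/m}\},$$

whose integral is $(m+1)B(\log N)^{1/(2m+2)}$. Now use $m+1\leqslant2m^m$ and (2.2). □

We can now prove (1.4).

**THEOREM 3.3**

*Consider model (1.2) with $\Sigma$ diagonal and $S$ any nonempty subset of $\{0,1\}^k$, $k\geqslant3$. For every $n$ and every estimator $\tilde\varphi_n$,*

$$\sup_c E|\tilde\varphi_n-\varphi_0|\ \geqslant\ \frac{w}{\Lambda_k\,n^{1/2}}\ \geqslant\ \frac1{\Lambda_k}\sup_c E|\hat\varphi_n-\varphi_0|,\tag{3.4}$$

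*where $\Lambda_k=\exp\{C(\log k\,\log\log k)^{1/2}\}$.*

*Proof*

Put $T=\Sigma^{1/2}S$ and $\theta=-n^{1/2}\Sigma^{-1/2}c$. Then $n^{1/2}\varphi_0=-h(\theta)$. The statistic $-n^{-1/2}\Sigma^{-1/2}\sum_j\omega_j$ is sufficient and is distributed as $\theta+\gamma$. The left hand side of (3.4) is therefore at least $n^{-1/2}\rho(T)$.

The set $T$ is nonobtuse and has at most $2^k$ points. Apply theorem 3.2 with $m=\lceil(\log k/\log\log k)^{1/2}\rceil$. Both $m\log m$ and $(\log k)/m$ are at most $C(\log k\,\log\log k)^{1/2}$, which gives the first inequality. The second is (1.3). □

The theorem also applies to linear programs over polytopes with zero–one vertices, because a linear function has the same minimum over $S$ and over its convex hull. For the cube, [3] shows that $\Lambda_k$ cannot be replaced by a factor of smaller order than $(\log k)^{1/2}$. We do not know whether a power of $\log k$ suffices for all $S$.

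We return to the general program $(\mathbf P_0)$, with a fixed distribution $P$. Assume that $x\mapsto g(x,\cdot)$ is continuous from $S$ to $L^2(P)$. This holds under the conditions stated for (1.1).

For a bounded measurable function $\theta(\omega)$ with $E_P\theta=0$, and for large $n$, define

$$dP_{n,\theta}=(1-n^{-1/2}\theta)\,dP.$$

Let $\varphi_{n,\theta}$ be the optimal value of $(\mathbf P_0)$ under $P_{n,\theta}$. Let $E_{n,\theta}$ denote expectation for a sample of size $n$ from that distribution. The local asymptotic minimax risk is

$$R(P)=\sup_\Theta\ \liminf_{n\to\infty}\ \inf_{\tilde\varphi_n}\ \max_{\theta\in\Theta}\ n^{1/2}E_{n,\theta}|\tilde\varphi_n-\varphi_{n,\theta}|,$$

where $\Theta$ ranges over finite sets of such functions. The estimators may depend on $P$ and $\Theta$.

**ASSUMPTION A**

The function $V(x,y)=\operatorname{Var}_P\{g(x,\omega)-g(y,\omega)\}$ satisfies the triangle inequality on $S^*$.

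Here are two cases in which it holds.

(a) Let $S\subset\{0,1\}^k$ and $g(x,\omega)=q(x)+x\cdot\omega$, where $q$ is arbitrary and the components of $\omega$ are uncorrelated with finite variances $\sigma_i^2$. Then $V(x,y)=\sum_i\sigma_i^2|x_i-y_i|$.

(b) Let $x$ index rules for choosing between two actions, so that $g(x,\omega)=c_0(\omega)+c_1(\omega)\mathbf 1_{B_x}(\omega)$. On $S^*$ the cost differences have mean zero, and hence $V(x,y)=E\{c_1^2\,|\mathbf 1_{B_x}-\mathbf 1_{B_y}|\}$. This includes binary classification and treatment assignment.

**THEOREM 3.4**

*Suppose that $S$ is compact and $x\mapsto g(x,\cdot)$ is continuous in $L^2(P)$. Let $m\geqslant1$ be an integer, and if $m\geqslant2$ suppose that assumption A holds. Let $M(\epsilon)$ be the largest number of points of $S^*$ with $V(x,y)\geqslant\epsilon^2$ for every distinct pair. Then for all $\epsilon>0$,*

$$\epsilon\,[\log M(\epsilon)]^{m/(2m+2)}\leqslant C\,m^{6m}R(P).\tag{3.5}$$

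*If $S^*$ has at most $N$ points, $N\geqslant2$, then also*

$$E\max_{x\in S^*}|Z(x)|\leqslant C\,m^{7m}(\log N)^{1/(2m+2)}R(P).\tag{3.6}$$

To compare this with $\hat\varphi_n$, assume the conditions of (1.1) and put $\zeta(x)=-E_P\{g(x,\omega)\theta(\omega)\}$. By the delta method of [14] and Le Cam's third lemma [15], the limit in distribution of $n^{1/2}(\hat\varphi_n-\varphi_{n,\theta})$ under $P_{n,\theta}$ is

$$\min_{S^*}(Z+\zeta)-\min_{S^*}\zeta.$$

Its mean absolute value is at most the left hand side of (3.6). So the local minimax risk is smaller than the worst limiting error of $\hat\varphi_n$ by at most a factor $C(\log N)^{1/4}$. Under assumption A the factor is $(\log N)^{o(1)}$.

Without assumption A, or (3.1), the exponent $1/4$ cannot be improved. To see this, let $T$ be the unit ball of $\mathbb R^k$, so that $h(\theta)=\|\theta\|$, and take the familiar estimator

$$F(Y)=\max\{\|Y\|^2-k,0\}^{1/2}.$$

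With $U=\|Y\|^2-k-\|\theta\|^2$ we have

$$E|U|\leqslant2\|\theta\|+(2k)^{1/2},\qquad |F(Y)-h(\theta)|\leqslant\min\{|U|^{1/2},\ |U|/\|\theta\|\}.$$

Treating $\|\theta\|\leqslant k^{1/4}$ and $\|\theta\|>k^{1/4}$ separately shows that the risk is at most $4k^{1/4}$. Since $M(1/2)\geqslant2^k$, inequality (3.2) with $m=1$ is attained up to a constant.

For a finite example, let $T$ be a $k^{-1/4}$-net of the unit sphere with $N\leqslant(3k^{1/4})^k$ points. The maximizer of $t\cdot\theta$ is the point of $T$ nearest to $\theta/\|\theta\|$. Therefore $e(\theta)=h(\theta)-\|\theta\|$ is Lipschitz with constant $k^{-1/4}$, and $F(Y)+e(Y)$ has risk at most $5k^{1/4}$. On the other hand, $Eh(\gamma)\geqslant E\|\gamma\|/2$. The gain is thus at least of order $k^{1/4}$, while $\log N=O(k\log k)$.

This estimator is continuous and grows linearly, so its risk bound passes to the limit in the Central Limit Theorem. Hence the same example, with $S=T$ and $P=N(0,I)$ in (1.2), applies to (3.6).

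## 4. Comparison with optimal solutions

For solutions, in contrast to values, model (1.2) has a simple answer for every feasible set. We include the standard Bayesian argument. Put $w_0=E\max_{x\in S}x\cdot\Sigma^{1/2}\gamma$, so that $w_0\leqslant w$.

**LEMMA 4.1**

*In model (1.2), a measurable optimal solution $\hat x_n$ of $(\hat{\mathbf P}_n)$ satisfies $Ef(\hat x_n)-\varphi_0\leqslant n^{-1/2}w_0$ for all $c$. Every rule $\tilde x_n$ with values in $S$ satisfies*

$$\sup_c\,\{Ef(\tilde x_n)-\varphi_0\}\geqslant(1-2^{-1/2})\,n^{-1/2}w_0.$$

*Proof*

Use the change of variables in the proof of theorem 3.3. If $t^*$ maximizes $t\cdot\theta$ and $\hat t$ maximizes $t\cdot Y$, then $h(\theta)-\hat t\cdot\theta\leqslant(\hat t-t^*)\cdot\gamma$. The right hand side has expectation at most $w_0$.

For the lower bound, let $\theta$ be standard normal. Then $Eh(\theta)=w_0$, and the posterior mean of $\theta$ is $Y/2$. Any rule $\tilde t$ therefore has $E\,\tilde t\cdot\theta\leqslant Eh(Y/2)=2^{-1/2}w_0$. □

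On the unit ball with $\Sigma=I$, an $\epsilon$-optimal solution thus requires order $k/\epsilon^2$ observations, whereas order $k^{1/2}/\epsilon^2$ suffice for the value. Theorem 3.3 excludes such a separation for zero–one programs.

**THEOREM 4.2**

*Under the assumptions of theorem 3.3, suppose that some estimator based on $n$ observations has $E|\tilde\varphi_n-\varphi_0|\leqslant\epsilon$ for all $c$. Then for every $n'\geqslant\Lambda_k^2\,n$ and all $c$,*

$$Ef(\hat x_{n'})-\varphi_0\leqslant\epsilon\qquad\text{and}\qquad E\max_{x\in S}|\psi_{n'}(x)-f(x)|\leqslant\epsilon.$$

*Proof*

By (3.4), $w\leqslant\epsilon\Lambda_k n^{1/2}$. Both quantities are at most $(n')^{-1/2}w$, by lemma 4.1 and the definition of $w$. □

In this model, then, estimating the single number $\varphi_0$ takes as many observations as estimating the costs of all feasible decisions at once, up to a factor $k^{o(1)}$.

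## Appendix

A function is called *smooth* below if it and its derivatives of all orders are bounded. Tensors carry the Euclidean scalar product of their entries, and $\nabla^qG$ is the tensor of derivatives of order $q$.

**LEMMA A1**

*Let $A$, $L$ and $\lambda$ be as in theorem 2.1. There is a distribution $\mu$ on $A$, with entropy at least $L/2$, such that for $X\sim\mu$ independent of $\gamma$, the vector $W=\lambda X+\gamma$ satisfies*

$$\operatorname{Var}F(W)\leqslant2E\|\nabla F(W)\|^2\quad\text{for all smooth }F.\tag{1a}$$

*Proof*

Let $H(\mu)$ be the entropy of $\mu$ and $I(\mu)$ the mutual information between $X$ and $W$. Choose $\mu$ to maximize the continuous function $H-2I$ over all distributions on $A$.

Let $z$ be the center of the ball containing $A$. Mutual information is at most the average relative entropy of the conditional distributions with respect to any fixed distribution. Taking $N(\lambda z,I)$ for the latter gives $I(\nu)\leqslant\lambda^2r^2/2=L/4$ for every distribution $\nu$ on $A$. Comparison with the uniform distribution now yields

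$$H(\mu)\geqslant H(\mu)-2I(\mu)\geqslant L/2.$$

Let $\phi$ be a function on the support of $\mu$ with $E\phi(X)=0$. For small $s$ of either sign, $\mu_s=(1+s\phi)\mu$ is a probability distribution. If $p$ is the density of $W$ under $\mu$, its density under $\mu_s$ is $(1+s\chi)p$, where $\chi(W)=E\{\phi(X)\mid W\}$ is bounded. The mutual information is the differential entropy of $W$ minus that of $\gamma$. Thus, at $s=0$,

$$\frac{d^2}{ds^2}H(\mu_s)=-E\phi(X)^2,\qquad \frac{d^2}{ds^2}I(\mu_s)=-E\chi(W)^2.$$

Maximality gives $E\chi(W)^2\leqslant\frac12E\phi(X)^2$.

So conditional expectation, as an operator from centered functions of $X$ to centered functions of $W$, has squared norm at most $1/2$. Its adjoint has the same norm, which means that

$$\operatorname{Var}E\{F(W)\mid X\}\leqslant\tfrac12\operatorname{Var}F(W).$$

The Gaussian Poincaré inequality $\operatorname{Var}F(y+\gamma)\leqslant E\|\nabla F(y+\gamma)\|^2$, applied conditionally on $X$, now gives

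$$\operatorname{Var}F(W)=E\operatorname{Var}\{F(W)\mid X\}+\operatorname{Var}E\{F(W)\mid X\}\leqslant E\|\nabla F(W)\|^2+\tfrac12\operatorname{Var}F(W).$$

This is (1a). □

*Proof of theorem 2.1*

Take $\mu$ from lemma A1. Translation preserves (1a), so we may assume $\bar x=0$. Then $E\|X\|^2\leqslant r^2$.

We first construct tensor valued functions $\tau_q$ of order $q+1$. Write $\|\tau\|_2^2=E\|\tau(W)\|^2$. Start with $\tau_0(W)=E\{\lambda X\mid W\}$, for which $E\tau_0(W)=0$ and $\|\tau_0\|_2^2\leqslant L/2$.

Given $\tau_{q-1}$, put $\kappa_{q-1}=E\tau_{q-1}(W)$. For a smooth tensor field $\Psi$ of order $q$, the Cauchy–Schwarz inequality and (1a), applied to each entry, give

$$\big|E\{(\tau_{q-1}(W)-\kappa_{q-1})\cdot\Psi(W)\}\big|\leqslant2^{1/2}\|\tau_{q-1}\|_2\,\|\nabla\Psi\|_2.$$

The expectation on the left is therefore a bounded linear functional of $\nabla\Psi$. By the Riesz representation theorem there is $\tau_q$, with $\|\tau_q\|_2\leqslant2^{1/2}\|\tau_{q-1}\|_2$, such that

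$$E\{\tau_{q-1}(W)\cdot\Psi(W)\}=\kappa_{q-1}\cdot E\Psi(W)+E\{\tau_q(W)\cdot\nabla\Psi(W)\}\tag{2a}$$

for all such $\Psi$. In particular,

$$\|\tau_m\|_2\leqslant2^{m/2}(L/2)^{1/2}.\tag{3a}$$

Now let $F$ be smooth with $|F|\leqslant1$. We have

$$\frac d{du}EF(\theta_{a(u)}+\gamma)=\sum_ja_j'(u)\,E\{\lambda X_j\cdot\nabla F(\theta_{a(u)}+\gamma)\}.\tag{4a}$$

Fix $u$ and put $s^2=1-\|a\|^2\geqslant1/2$. To evaluate the right hand side, represent the noise as $\gamma=\sum_ja_j\gamma_j+s\gamma'$, with independent standard normal vectors. Define

$$W_j=\lambda X_j+\gamma_j,\qquad U=\sum_ja_jW_j,\qquad G(y)=EF(y+s\gamma').$$

The $W_j$ are independent copies of $W$, and $\theta_a+\gamma=U+s\gamma'$. Hence the $j$th expectation in (4a) equals $E\{\tau_0(W_j)\cdot\nabla G(U)\}$.

Apply (2a) $m$ times in the variable $W_j$, conditionally on the others. Each differentiation produces a factor $a_j$, and so

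$$E\{\tau_0(W_j)\cdot\nabla G(U)\}=\sum_{q=0}^{m-1}a_j^q\,\kappa_q\cdot E\nabla^{q+1}G(U)+a_j^m\,E\{\tau_m(W_j)\cdot\nabla^{m+1}G(U)\}.\tag{5a}$$

Multiply by $a_j'$ and sum over $j$. The term $q=0$ vanishes because $\kappa_0=0$. For $1\leqslant q\leqslant m-1$, the factor $\kappa_q\cdot E\nabla^{q+1}G(U)$ does not depend on $j$, and $\sum_ja_j'a_j^q=0$ because the power sum of order $q+1$ is constant. Only the last term of (5a) remains.

For a multi-index $\alpha$, the coefficient of $F(y+s\gamma')$ on the normalized Hermite polynomial of index $\alpha$ is $s^{|\alpha|}\partial^\alpha G(y)/(\alpha!)^{1/2}$. Bessel's inequality gives

$$\|\nabla^{m+1}G(y)\|^2=\sum_{|\alpha|=m+1}\frac{(m+1)!}{\alpha!}\,[\partial^\alpha G(y)]^2\leqslant2^{m+1}(m+1)!.$$

Together with (3a), this bounds the absolute value of (4a) by

$$2^m[(m+1)!\,L]^{1/2}\sum_j|a_j'|\,|a_j|^m.$$

Integrate over $u$ and take the supremum over $F$ to obtain (2.3). □

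The next lemma supplies weights whose power sums stay fixed while the only positive weight moves.

**LEMMA A2**

*Let $m\geqslant2$, $\eta>0$ and $\Delta=\frac12(2m^2)^{-(m+1)}$. There is a continuously differentiable curve $a(u)\in\mathbb R^{m+1}$, $0\leqslant u\leqslant1$, such that:*

(i) *$a_0>0$, $a_j<0$ for $j\geqslant1$, and $\sum_ja_j=0$;*

(ii) *$\sum_ja_j^q$ is constant for $q=2,\dots,m$;*

(iii) *$\sum_j|a_j|\leqslant\eta$, $\max_j|a_j|\leqslant\eta/2$, and $\int_0^1\sum_j|a_j'|\,du\leqslant\eta$;*

(iv) *$a_0(1)-a_0(0)\geqslant\eta\Delta$.*

*Proof*

Put $K=m(m+1)/2$ and

$$p(z)=(z-K)\prod_{j=1}^m(z+j).$$

At the points $-1/2,-3/2,\dots,-m-1/2$, the values of $p$ alternate in sign and have absolute value at least $K/4>1/2$. For $0\leqslant u\leqslant1$, the polynomial $p-u/2$ therefore has a root $z_j(u)$ in $(-j-1/2,-j+1/2)$ for each $j=1,\dots,m$. It also has a root $z_0(u)$ in $[K,K+1/2]$.

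These are all its roots, and they are simple. They are consequently continuously differentiable in $u$. They are also monotone, since $z_j'=1/(2p'(z_j))$ never vanishes, and each moves by at most $1/2$.

Only the constant coefficient of $p-u/2$ depends on $u$. By Newton's identities, the power sums of the roots of orders $1,\dots,m$ are constant. The first of them is zero.

Set $a_j=\eta z_j/(2m^2)$. Then (i) and (ii) hold. Property (iii) follows from

$$\sum_j|z_j|=2z_0\leqslant m^2+m+1\leqslant2m^2,\qquad \int_0^1\sum_j|z_j'|\,du\leqslant(m+1)/2.$$

Finally, $z_0+m\leqslant2m^2$, so

$$z_0(1)-K=\frac1{2\prod_{j=1}^m(z_0(1)+j)}\geqslant\tfrac12(2m^2)^{-m},$$

which gives (iv). □

*Proof of theorem 3.1*

Write $\beta=m/(2m+2)$. We may assume $M(\epsilon)\geqslant2$.

*Reduction to one scale.* Let $T_0\subset T$ be an $\epsilon$-separated set with $M(\epsilon)$ points. Recursively, let $T_{j+1}$ be a maximal $2^{j+1}\epsilon$-separated subset of $T_j$. Eventually $T_j$ is a single point, so the numbers $\log(|T_j|/|T_{j+1}|)$ sum to $\log M(\epsilon)$. For some $j\geqslant0$, therefore,

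$$\log(|T_j|/|T_{j+1}|)\geqslant2^{-(j+1)}\log M(\epsilon).$$

Put $\delta=2^j\epsilon$. The balls of radius $2\delta$ centered in $T_{j+1}$ cover $T_j$. One of them contains a $\delta$-separated set $A\subset T$ with $L=\log|A|\geqslant2^{-(j+1)}\log M(\epsilon)>0$. Since $\beta\leqslant1/2$,

$$\delta L^\beta\geqslant2^{-1/2}\epsilon\,[\log M(\epsilon)]^\beta.$$

After rescaling we may take $\delta=1$, and it suffices to prove

$$L^\beta\leqslant C\,m^{6m}\rho(T).\tag{6a}$$

If $L<3$, this follows from (2.2), because $\sigma(T)\geqslant1/2$. Assume from now on that $L\geqslant3$.

Apply theorem 2.1 in the linear span of $A$, with $r=2$ and $\lambda=(L/8)^{1/2}$. Translate $T$ so that $\mu$ has mean zero. This preserves (3.1), and by (2.2) it costs at most a factor 5 in (6a). Now $\|X\|\leqslant4$.

If $p$ is the largest mass of $\mu$, then $L/2\leqslant H(\mu)\leqslant\log2+(1-p)L$. Hence $p\leqslant3/4$. For an independent copy $X'$ of $X$, separation gives

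$$E\|X\|^2=\tfrac12E\|X-X'\|^2\geqslant\tfrac12(1-p)\geqslant\tfrac18.\tag{7a}$$

Also, at most one point of $A$ has norm below $1/2$, so

$$\operatorname{Prob}\{\|X\|\geqslant1/2\}\geqslant1/4.\tag{8a}$$

*The case $m=1$.* Use a single weight $a(u)=u\eta$ with $\eta=L^{-1/4}/3$. Let $Q^0$ and $Q^1$ be the distributions of $Y$ under $\theta=0$ and $\theta=\eta\lambda X$. By (2.3),

$$\|Q^1-Q^0\|_1\leqslant(2L)^{1/2}\eta^2\leqslant1/4.$$

Under the first prior $h(\theta)=0$. Under the second, $h(\theta)\geqslant X\cdot\theta=\eta\lambda\|X\|^2$, which by (8a) is at least $\eta\lambda/4$ with probability at least $1/4$.

For an estimator $F$, let $B=\{y:F(y)\geqslant\eta\lambda/8\}$. Its risk under the equal mixture of the two priors is at least

$$\frac{\eta\lambda}{16}\Big[Q^0(B)+\frac14-Q^1(B)\Big]\geqslant\frac{\eta\lambda}{128}.$$

This is an absolute multiple of $L^{1/4}$, which proves (6a).

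*The case $m\geqslant2$.* Take the curve of lemma A2 with

$$\eta=\frac{L^{-1/(2m+2)}}{16m^3}.$$

By (iii), $\|a\|^2\leqslant\eta^2\leqslant1/2$. By (i),

$$\theta_a=\lambda\sum_{j=1}^m|a_j|\,(X_0-X_j).$$

Since $T$ is nonobtuse, every $t\in T$ satisfies

$$(t-X_0)\cdot\theta_a=-\lambda\sum_{j=1}^m|a_j|\,(t-X_0)\cdot(X_j-X_0)\leqslant0.$$

Thus $X_0$ is a maximizer over the whole of $T$, and $h(\theta_a)=X_0\cdot\theta_a$. Consequently

$$|h(\theta_a)|\leqslant16\lambda\eta,\qquad Eh(\theta_a)=\lambda a_0E\|X\|^2.$$

By (iv) and (7a),

$$Eh(\theta_{a(1)})-Eh(\theta_{a(0)})\geqslant\lambda\eta\Delta/8.\tag{9a}$$

On the other hand, (2.3), (iii) and the inequality $[(m+1)!]^{1/2}\leqslant m^{m+1}$ give

$$\|Q_{a(1)}-Q_{a(0)}\|_1\leqslant[(m+1)!\,L]^{1/2}\eta^{m+1}\leqslant(16m^2)^{-(m+1)}\leqslant\Delta/256.\tag{10a}$$

Let an estimator $F$ have risk $b$ under the equal mixture of the distributions of $\theta_{a(0)}$ and $\theta_{a(1)}$. Truncating $F$ to $[-16\lambda\eta,16\lambda\eta]$ does not increase this risk. For the truncated estimator, the triangle inequality, (9a) and (10a) yield

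$$\lambda\eta\Delta/8\leqslant2b+16\lambda\eta\cdot\Delta/256.$$

Hence

$$b\geqslant\frac{\lambda\eta\Delta}{32}=\frac{L^\beta}{1024\cdot8^{1/2}\,m^3(2m^2)^{m+1}}.$$

Since $m^3(2m^2)^{m+1}\leqslant m^{3m+6}\leqslant m^{6m}$ for $m\geqslant2$, this proves (6a). □

*Proof of theorem 3.4*

Work in the Hilbert space of centered functions in $L^2(P)$. Put $t_x=g(x,\cdot)-f(x)$ and $T=\{t_x:x\in S^*\}$. The set $T$ is compact and $\|t_x-t_y\|^2=V(x,y)$. Assumption A says that $T$ is nonobtuse. For finite $S^*$ we have $w(T)=E\max_{S^*}|Z|$. By theorems 3.1 and 3.2, it remains to show that $R(P)\geqslant\rho(T)$.

Let $\pi$ be a prior with finitely many atoms $\theta_i$, and suppose first that these are bounded functions. Under $P_{n,\theta_i}$ the objective is $f(x)-n^{-1/2}t_x\cdot\theta_i$. For continuous $f$ and $\zeta$ on a compact set, the directional derivative of $\min_Sf$ in the direction $\zeta$ is $\min_{S^*}\zeta$ [14, theorem 3.1]. Therefore

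$$h_{ni}:=n^{1/2}(\varphi_0-\varphi_{n,\theta_i})\to h(\theta_i).$$

Consider the likelihood ratios $\ell_{ni}=\prod_{j=1}^n(1-n^{-1/2}\theta_i(\omega_j))$. Expand their logarithms and apply the Central Limit Theorem and the law of large numbers. This shows that under $P$ they converge jointly in distribution to $\exp(\theta_i\cdot\gamma-\|\theta_i\|^2/2)$.

Every estimator satisfies

$$\max_i\,n^{1/2}E_{n,\theta_i}|\tilde\varphi_n-\varphi_{n,\theta_i}|\ \geqslant\ E_P\min_{v\in\mathbb R}\sum_i\pi_i\,\ell_{ni}\,|v-h_{ni}|.$$

The minimum is attained at one of the $h_{ni}$, so it is a nonnegative continuous function of the vectors $(\ell_{ni})$ and $(h_{ni})$. Fatou's lemma for convergence in distribution, together with (2.1), gives $R(P)\geqslant b(\pi)$.

For general atoms, approximate each $\theta_i$ in $L^2(P)$ by bounded centered functions. The scalar products and the values of $h$ converge. Another application of Fatou's lemma to (2.1) gives $R(P)\geqslant b(\pi)$. Taking the supremum over $\pi$ completes the proof. □
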